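# On the Breakdown Point of the SPICE Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rojas, Katselis and Hjalmarsson showed that SPICE with different noise variances is a LAD-Lasso, and suggested that it may therefore resist outliers. We determine how many it resists, given $N$ samples and $K$ candidate frequencies. Let $K/N\to\infty$ with $\ln K=o(\sqrt N)$. For random sampling instants and an equispaced grid, the critical fraction of randomly placed outliers is $(1+o(1))/\ln(K/N)$. The minimum of this fraction over all sinusoidal dictionaries is asymptotically half as large. If the positions can be chosen, $70\sqrt N$ outliers break SPICE on an equispaced grid for every sampling pattern without large clusters, and this order is exact.

## I. Introduction

Records used for spectral line estimation are often irregularly sampled, and some samples may be ruined by interference or sensor faults. A basic measure of the reliability of an estimator is the number of ruined samples needed to make its error arbitrarily large.

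SPICE [1] is a covariance fitting method for irregularly sampled data which has no tuning parameter. In [2] it was shown that the version with different noise variances minimizes the $\ell_1$ norm of the residuals plus an $\ell_1$ penalty, and it was suggested on this basis that SPICE might be robust against outliers. Since the method fixes the weight of the penalty, its robustness is a property of the dictionary alone.

Earlier work on this convex program mostly gives sufficient conditions for exact recovery of many lines. With the weight used by SPICE, the admissible number of outliers is of order $N/\ln N$ for the square Fourier matrix [4], and $N/\ln^2N$ for uniform samples and a continuum of frequencies [5]. Both results assume random positions and phases. The order $N/\ln(K/N)$ is known to suffice for matrices with independent sub-Gaussian entries [6]. For randomly sampled Fourier matrices, a fixed fraction of outliers is handled in [7], [8], but with a weight larger than that of SPICE by a factor of order $\sqrt{\ln K}$. A recent guarantee without logarithms [9] concerns fixed $K/N$ and uncorrupted data. In the negative direction, the picket fence of [10], [5] needs uniform samples and specially placed outliers.

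In this paper we find the limits of the robustness suggested in [2]. Outliers at chosen positions break SPICE once their number is of order $\sqrt N$, and irregular sampling does not prevent this. For random positions and the sampling scheme used in [2], we prove a sharp transition at $N/\ln(K/N)$ outliers. We also prove that every dictionary with unimodular entries tolerates asymptotically half that number, with no incoherence assumption, and we construct a sinusoidal dictionary which tolerates no more. To our knowledge, neither threshold was known.

Section II reduces the problem to the study of one set function. Section III contains the main results, and Section IV gives the least robust dictionary. Section V closes the paper. Two sampling inequalities are proved in the appendix.

*Notation:* $j=\sqrt{-1}$, and $^H$ is the conjugate transpose. For $O\subset\{1,\dots,N\}$, $O^c$ is its complement and $f_O$ is the vector $f$ with the entries outside $O$ set to zero. We write $x_+=\max(x,0)$. The letter $C$ denotes absolute constants, and "w.h.p." means with probability tending to $1$ as $N\to\infty$.

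## II. Problem Formulation and Breakdown Criterion

Let $N\ge2$, and let $A=[a_1\cdots a_K]\in\mathbb C^{N\times K}$ have entries of modulus one. In spectral line estimation $A_{ik}=e^{j\omega_kt_i}$, and we then call $A$ *sinusoidal*. The data are

$$y=As+\epsilon+w, \tag{1}$$

where $\epsilon$ is ordinary noise and the outlier vector $w$ is supported on a set $O$.

SPICE minimizes $\|R^{-1/2}(yy^H-R)\|_F^2$ over the matrices $R=A\,\mathrm{diag}(p)A^H+\mathrm{diag}(\sigma)$ with $p,\sigma\ge0$. Up to an additive constant, this cost is $\|y\|_2^2\,y^HR^{-1}y+N\sum_kp_k+\sum_i\sigma_i$. By [2, Appendix],

$$y^HR^{-1}y=\min_x\ \sum_k\frac{|x_k|^2}{p_k}+\sum_i\frac{|y_i-(Ax)_i|^2}{\sigma_i}.$$

Minimizing first over $p$ and $\sigma$ leaves $2\|y\|_2J(x)$, where

$$J(x):=\|y-Ax\|_1+\sqrt N\,\|x\|_1. \tag{2}$$

We write $\hat s$ for any minimizer of $J$. The SPICE powers are $p_k=\|y\|_2|\hat s_k|/\sqrt N$.

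We say that $O$ is *tolerated* if, for all $s$ and $\epsilon$, the estimates $\hat s$ remain bounded as $w$ varies. We say that $O$ *breaks* SPICE if, for all $s$ and $\epsilon$, some sequence of vectors $w$ forces $\|A\hat s\|_1\to\infty$. Both notions are governed by

$$\beta(O):=\max_{\|z\|_1=1}\ \|(Az)_O\|_1-\|(Az)_{O^c}\|_1, \tag{3}$$

in analogy with the classical criterion for unpenalized $\ell_1$ regression [11]. Notice that $\beta$ increases with $O$, and that $\beta(O)\le|O|$.

Let $h=\hat s-s$, and let $S$ be the support of $s$. The triangle inequality, applied entrywise to $J(s+h)\le J(s)$, gives

$$\|(Ah)_{O^c}\|_1-\|(Ah)_O\|_1+\sqrt N\|h\|_1\le2\|\epsilon\|_1+2\sqrt N\min(\|s\|_1,\|h_S\|_1). \tag{4}$$

The left side is at least $(\sqrt N-\beta(O))\|h\|_1$. Hence **$O$ is tolerated if $\beta(O)<\sqrt N$.**

Conversely, suppose that some $x_0$, and some $w_0$ supported on $O$, satisfy

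$$G:=\|w_0\|_1-\|w_0-Ax_0\|_1-\sqrt N\|x_0\|_1>0. \tag{5}$$

For $w=\lambda w_0$ with $\lambda>0$, the inequalities $\|y\|_1-\|A\hat s\|_1\le J(\hat s)\le J(\lambda x_0)$ yield

$$\|A\hat s\|_1\ge\lambda G-2\|As+\epsilon\|_1.$$

If $x_0$ attains the maximum in (3) and $w_0=(Ax_0)_O$, then $G=\beta(O)-\sqrt N$. Hence **$O$ breaks SPICE if $\beta(O)>\sqrt N$.**

*Remark 1:* In the arXiv version of [2], the scale factor $\|y\|_2$ of the noise columns is dropped when the residuals are eliminated. Keeping it gives (2), in agreement with [3]. We study $\hat s$ because the powers carry the common factor $\|y\|_2$, which one outlier can inflate.

*Remark 2:* With equal variances, the cost is proportional to $\|y-Ax\|_2+\|x\|_1$. If $|O|=2$ and $y=(a_1)_O$, its derivative at $x=0$ along the first coordinate is $1-\sqrt2<0$. By the same scaling argument, any two positions break that version, so we do not consider it further.

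## III. Analysis of the Breakdown Point

We begin with outliers whose positions are chosen by an adversary, and then turn to random positions.

### A. Chosen positions

Let $\omega_k=k\Delta$, so that $A_{ik}=e^{jk\vartheta_i}$ with $\vartheta_i:=\Delta t_i \bmod 2\pi$. The $t_i$ are arbitrary. For an integer $M\ge1$, let $q(M)$ be the largest number of samples whose $\vartheta_i$ lie in a closed arc of length $2\pi/M$. This function is non-increasing, with $q(1)=N$ and $q(M)\le2q(M')$ whenever $M'\le2M$.

Put $\nu:=\max(\sqrt N,q(K))$. If $N\le5\nu$, the set of all samples has at most $5\nu$ elements and $\beta=N>\sqrt N$. Otherwise, let $M$ be the largest integer with $q(M)>5\nu$. Since $q(\lceil K/2\rceil)\le2\nu$, we have $2M-1\le K$. Also, $q(M)\le2q(M+1)\le10\nu$.

Consider the Fejér kernel

$$F(\vartheta):=\sum_{|k|<M}\frac{M-|k|}{M^2}e^{jk\vartheta}=\frac{\sin^2(M\vartheta/2)}{M^2\sin^2(\vartheta/2)}.$$

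It satisfies $F(\vartheta)\ge4/\pi^2$ for $|\vartheta|\le\pi/M$, and $F(\vartheta)\le\pi^2/(M\vartheta)^2$ for $|\vartheta|\le\pi$. Let $\vartheta_*$ be the center of an arc attaining $q(M)$. Define $z_{M+k}=M^{-2}(M-|k|)e^{-jk\vartheta_*}$ for $|k|<M$, with all other entries zero. Then $\|z\|_1=1$ and $|(Az)_i|=F(\vartheta_i-\vartheta_*)$.

Let $O$ consist of the samples within circular distance $7\pi/M$ of $\vartheta_*$, so that $|O|\le7q(M)\le70\nu$. For each $l\ge4$, at most $2q(M)$ samples lie at a distance between $(2l-1)\pi/M$ and $(2l+1)\pi/M$. Using $(2l-1)^2>4l(l-1)$, we obtain

$$\beta(O)\ge q(M)\Big(\frac4{\pi^2}-\sum_{l\ge4}\frac2{(2l-1)^2}\Big)\ge q(M)\Big(\frac4{\pi^2}-\frac16\Big)>\frac{q(M)}5>\sqrt N.$$

Together with $\beta(O)\le|O|$, this proves our first result.

**Theorem 1.** *For an equispaced frequency grid and any sampling instants, every set of fewer than $\sqrt N$ positions is tolerated, and some set of at most $70\max(\sqrt N,q(K))$ positions breaks SPICE.*

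### B. Random positions and arbitrary dictionaries

From now on $K\ge N$. Each sample belongs to $O$ with probability $\rho$, independently of the others and of $A$, and $m:=\rho N$. The values of the outliers remain arbitrary.

The analysis rests on two inequalities, whose proofs are deferred to the appendix. The first states that for every $A$, with probability at least $1-1/K-e^{-m/3}$,

$$\|(Az)_O\|_1\le16\rho\|Az\|_1+C\sqrt{m\ln(e+K/m)}\,\|z\|_1\quad\text{for all }z. \tag{6}$$

For $\rho\le1/32$ it implies $\beta(O)\le2C\sqrt{m\ln(e+K/m)}$. If $\rho=c/\ln(e+K/N)$ with $c\le1/32$, then

$$m\ln(e+K/m)\le c\,(2+\ln(1/c))N,$$

so (6) gives $\beta(O)<\sqrt N$ for a small absolute constant $c$. The exceptional probability tends to zero when $m>\sqrt N/2$. When $m\le\sqrt N/2$, we have $\beta(O)\le|O|<\sqrt N$ w.h.p. directly. Smaller values of $\rho$ are covered by monotonicity.

The second inequality identifies the constant in the regime

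$$\Lambda:=\ln(K/N)\to\infty,\qquad\Lambda=o(\sqrt N),\qquad\rho=\alpha/\Lambda, \tag{7}$$

where $\alpha>0$ is fixed. Call a sequence of dictionaries *circular* if for every $\eta>0$ there is a $D$ such that, for all large $N$ and all $k$,

$$\Big|\frac1N\sum_iA_{ik}^2\bar A_{ik'}^2\Big|>\eta\quad\text{for at most }D\text{ indices }k'. \tag{8}$$

Let $v=1$ in general, and $v=1/2$ for circular dictionaries. Then for every $\delta>0$, w.h.p.,

$$\|(Az)_O\|_1\le\delta\|(Az)_{O^c}\|_1+(\sqrt{2v\alpha}+\delta)\sqrt N\,\|z\|_1\quad\text{for all }z. \tag{9}$$

For $\delta\le1$ this gives $\beta(O)\le(\sqrt{2v\alpha}+\delta)\sqrt N$. We have thus obtained the following guarantee.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every sequence of dictionaries with unimodular entries, $O$ is tolerated w.h.p. if $\rho\le c/\ln(e+K/N)$. In the regime (7), $O$ is tolerated w.h.p. if $\alpha<1/2$. For circular dictionaries, $\alpha<1$ suffices.*

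### C. Random positions and random sampling

Let $A_{ik}=e^{jk\vartheta_i}$, where the $\vartheta_i$ are independent with a fixed bounded density on the circle. The design in [2, Section IV] is of this kind, with $\vartheta_i$ uniform on $[0,2\pi/5]$. We work in the regime (7).

The average in (8) has mean $E\{e^{2j(k-k')\vartheta_1}\}$, which tends to zero as $|k-k'|\to\infty$ by the Riemann–Lebesgue lemma. By Hoeffding's inequality, all these averages are within $\eta/2$ of their means, except with probability at most $4Ke^{-N\eta^2/16}$. This is summable in $N$, so the dictionaries are almost surely circular, and (9) holds with $v=1/2$.

We now prove a matching lower bound. In order to reuse it in Section IV, we assume only that the rows of $A$ are independent, and that there is a set $\mathcal K$ of $Ne^{\Lambda-o(\Lambda)}$ columns such that

$$E\{\operatorname{Re}A_{ik}\operatorname{Re}A_{ik'}\}=v\,\mathbf 1\{k=k'\}+o(1),\qquad E|(Az)_i|^2=O(\|z\|_2^2), \tag{10}$$

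uniformly over $i$, over $k,k'\in\mathcal K$, and over $z$ supported on $\mathcal K$. For random sampling, let $\mathcal K$ consist of the multiples of $\lceil\Lambda\rceil$. Then (10) holds with $v=1/2$, by the Riemann–Lebesgue lemma and Parseval's identity.

The idea is to find many more than $N$ columns which correlate with the outliers. Their average keeps this correlation on $O$ and nearly cancels elsewhere.

Condition on $O$. We may assume that $|O|=(1+o(1))m$. Let $\xi_i$, $i\in O$, be independent uniform signs, independent of $A$, and define

$$U_k:=\frac1{\sqrt{2v\alpha N}}\sum_{i\in O}\xi_i\operatorname{Re}A_{ik},\qquad k\in\mathcal K.$$

For centered variables with $|X|\le2$ we have, uniformly as $\tau\to0$,

$$\ln E\{e^{\tau X}\}=\tfrac12\tau^2E\{X^2\}+O(|\tau|^3). \tag{11}$$

Since $\Lambda/\sqrt N\to0$ and $m\Lambda=\alpha N$, it follows that for each fixed real $x$, uniformly in $k\ne k'$,

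$$\ln E\{e^{2x\Lambda U_k}\}=x^2\Lambda+o(\Lambda),\qquad\ln E\{e^{2x\Lambda(U_k+U_{k'})}\}=2x^2\Lambda+o(\Lambda).$$

Fix $u\in(0,1)$. By the Gärtner–Ellis theorem [12], the first relation implies

$$P(U_k\ge u)=e^{-u^2\Lambda+o(\Lambda)}.$$

This is uniform in $k$, because the theorem applies along any sequence of indices. The second relation with $x=u$, and Markov's inequality, give

$$P(U_k\ge u,\ U_{k'}\ge u)\le e^{-2u^2\Lambda+o(\Lambda)}.$$

Let $Y$ be the number of $k\in\mathcal K$ with $U_k\ge u$. Then

$$E\{Y\}=Ne^{(1-u^2)\Lambda+o(\Lambda)},\qquad E\{Y^2\}\le e^{o(\Lambda)}(E\{Y\})^2.$$

Put $T:=\lceil E\{Y\}/2\rceil$, so that $T/N\to\infty$, and let $V$ be the $T$-th largest of the $U_k$. The Paley–Zygmund inequality gives

$$P(V\ge u)=P(Y\ge T)\ge\frac{(E\{Y\})^2}{4E\{Y^2\}}\ge e^{-o(\Lambda)}. \tag{12}$$

This probability can be amplified by concentration, a device due to Frieze [13]. Changing one row and its sign moves every $U_k$, and hence $V$, by at most $2/\sqrt{2v\alpha N}$. The bounded differences inequality [14] therefore gives, for each fixed $\eta>0$,

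$$P(|V-E\{V\}|\ge\eta)\le2e^{-\eta^2v\alpha N/|O|}=2e^{-(1+o(1))v\eta^2\Lambda}.$$

Comparison with (12) forces $E\{V\}\ge u-o(1)$. Consequently $V\ge u-\eta$ w.h.p., for every $\eta>0$.

Let $z$ equal $1/T$ on the indices of the $T$ largest $U_k$, and zero elsewhere. The rows outside $O$ are independent of $z$, so (10) gives

$$E\|(Az)_{O^c}\|_1=O(N/\sqrt T)=o(\sqrt N).$$

On the other hand, $\sum_{i\in O}\xi_i\operatorname{Re}(Az)_i\ge V\sqrt{2v\alpha N}$. Given $\delta>0$, take $u$ close to $1$ and $\eta$ small. Then, w.h.p.,

$$\beta(O)\ge\sum_{i\in O}\xi_i\operatorname{Re}(Az)_i-\|(Az)_{O^c}\|_1\ge(\sqrt{2v\alpha}-\delta)\sqrt N. \tag{13}$$

If the middle expression exceeds $\sqrt N$, a first order expansion shows that (5) holds with $w_0=\xi$, extended by zero, and $x_0$ a small positive multiple of $z$. Combining (9) and (13) gives the main theorem.

**Theorem 3.** *For random sampling on an equispaced frequency grid, in the regime (7),*

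$$\beta(O)/\sqrt N\to\sqrt\alpha\quad\text{in probability}.$$

*If $\alpha<1$, then w.h.p. $O$ is tolerated, whatever the values of the outliers. If $\alpha>1$, then w.h.p. $O$ breaks SPICE, and outliers with a common growing magnitude and independent random signs are enough to do so.*

Some comments on these results follow.

*Remark 3:* For random sampling with $K\ge N$, a Chernoff bound over $N$ equal arcs gives $q(K)=O(\ln N)$ w.h.p. The same design thus has a threshold of order $\sqrt N$ for chosen positions, and of $N/\ln(K/N)$ for random ones. The two orders meet when $\Lambda$ is of order $\sqrt N$, which explains the upper restriction in (7).

*Remark 4:* Below the threshold, the error is controlled by the ordinary noise. If $2v\alpha<1$, then by (9) the left side of (4) is at least $c_\alpha(\|Ah\|_1+\sqrt N\|h\|_1)$ for some $c_\alpha>0$. Hence

$$\frac1N\|A(\hat s-s)\|_1\le\frac2{c_\alpha}\Big(\frac{\|\epsilon\|_1}N+\frac{\|s\|_1}{\sqrt N}\Big).$$

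Let $\mu:=\max_{k\ne k'}|a_k^Ha_{k'}|/N$. Expanding $a_k^HAh$ gives $|h_k|\le\|Ah\|_1/N+\mu\|h\|_1$. If $|S|(\mu+N^{-1/2})\to0$, the term $\|h_S\|_1$ in (4) can therefore be absorbed in the left side, and $\epsilon=0$ implies $\hat s=s$. For $\vartheta_i$ uniform on the circle, Hoeffding's inequality shows that $|S|=o(\sqrt{N/\ln K})$ suffices. In that case SPICE passes from exact recovery to unbounded error at $\alpha=1$.

*Remark 5:* If the term $N\sum_kp_k$ of the SPICE cost is multiplied by $W^2$, the weight in (2) becomes $W\sqrt N$. For fixed $W$, the transition in Theorem 3 moves to $\alpha=W^2$, so the tolerated fraction still tends to zero. By (6), the choice $W=C\sqrt{\ln(e+K/N)}$ tolerates $\rho=1/32$ w.h.p. for every dictionary with unimodular entries. A weight of this order was used in [8] for Gaussian matrices.

## IV. Extremal Example

This section shows that the constant $1/2$ in Theorem 2 cannot be increased, even for sinusoidal dictionaries.

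Fix $\alpha>1/2$ in the regime (7). Let $B_{ik}=(-1)^{b_{ik}}$, where the $b_{ik}$ are independent fair bits. This matrix satisfies (10) with $v=1$. By (13), there is a $\delta>0$ such that $\beta(O)\ge(1+\delta)\sqrt N$ w.h.p. over $B$ and $O$. Its columns are also distinct w.h.p., since $K^22^{-N}\to0$. By averaging, we can fix for each $N$ a matrix $B$ with distinct columns for which the bound holds w.h.p. over $O$ alone.

Now choose the sampling instants and frequencies

$$t_i:=(2N)^i,\qquad\omega_k:=\pi\sum_{l=1}^Nb_{lk}(2N)^{-l}.$$

In the product $\omega_kt_i$, the terms with $l<i$ are multiples of $2\pi$, and the term $l=i$ equals $\pi b_{ik}$. The remaining terms add up to at most $\pi/(2N-1)$. Thus $|e^{j\omega_kt_i}-B_{ik}|\le\pi/N$, and replacing $B$ by this sinusoidal dictionary changes every $\beta(O)$ by at most $\pi$. This establishes the last result.

**Theorem 4.** *In the regime (7), for every $\alpha>1/2$ there is a sequence of sinusoidal dictionaries for which $O$ breaks SPICE w.h.p. Hence the smallest critical fraction of randomly placed outliers, over all sinusoidal dictionaries or over all dictionaries with unimodular entries, is*

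$$\frac{1+o(1)}{2\ln(K/N)}.$$

## V. Conclusion

The robustness suggested by the LAD-Lasso form of SPICE holds within precise limits. A fixed positive fraction of randomly placed outliers is tolerated whenever $K/N$ is bounded. Under random sampling with $K/N\to\infty$, the fraction decays as $1/\ln(K/N)$, and no sinusoidal dictionary is asymptotically worse by more than a factor of two. Against chosen positions, an equispaced grid with unclustered samples tolerates only of order $\sqrt N$ outliers.

The exact critical fraction for a fixed ratio $K/N$, and the best constant in Theorem 1, remain to be found.

## Appendix: Proof of Equations (6) and (9)

Standard symmetrization and contraction arguments give (6) with $\ln K$ in place of $\ln(e+K/m)$. To go further we use Maurey's empirical method [15], with the counting of multisets familiar from convex aggregation [16] and the residual sampling rule of [17]. Large entries are treated scale by scale, in the spirit of [18]. The sharp constant comes from a separate exponential bound for the small entries.

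*1) Random approximation.* Fix an integer $r\ge4$, and let $\gamma:=1/\cos(\pi/r)$. Below, $\zeta$ ranges over the $r$-th roots of unity. By homogeneity assume $\|z\|_1=1$, and put $f:=Az/\gamma$. The convex hull of the $\zeta$ contains the disc of radius $1/\gamma$. Therefore $f=\sum_{k,\zeta}\pi_{k\zeta}\,\zeta a_k$ for some probability vector $(\pi_{k\zeta})$.

For an integer $n\ge1$, take $\lfloor n\pi_{k\zeta}\rfloor$ copies of each $\zeta a_k$. Complete this list to $n$ vectors by $n'\le n$ independent draws, with probabilities proportional to the fractional parts of the $n\pi_{k\zeta}$. Let $g$ be the average of the list. We write $E_g$ and $P_g$ for expectation and probability over these draws. Then $E_g\{g\}=f$ and

$$E_g|g_i-f_i|\le n^{-1/2},\qquad P_g(|g_i-f_i|\ge x)\le4e^{-nx^2/4}, \tag{14}$$

by the variance bound and by Hoeffding's inequality for the real and imaginary parts.

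Whatever $z$ is, $g$ belongs to a fixed set of at most $\binom{rK+n-1}{n}\le e^{H(n)}$ vectors, where

$$H(n):=n\ln(e+erK/n)\ge n+\ln K.$$

For a fixed vector $g$ and a fixed real function $\phi$, averaging over $O$ gives

$$E\exp\sum_{i\in O}\phi(|g_i|)\le\exp\Big(\rho\sum_{i=1}^N\big(e^{\phi(|g_i|)}-1\big)\Big).$$

Apply Markov's inequality, take a union bound over $g$, and then apply $E_g$. With probability at least $1-e^{-\tau}$, simultaneously for all $z$,

$$\sum_{i\in O}E_g\,\phi(|g_i|)\le\rho\sum_{i=1}^N\big(E_g\,e^{\phi(|g_i|)}-1\big)+H(n)+\tau. \tag{15}$$

*2) Large entries.* Fix $L>0$ and $b\ge3$. For each integer $l\ge0$ with $x_l:=2^lL<1$, use (15) with

$$\phi(x)=\mathbf 1\{x>3x_l/4\},\qquad n=n_l:=\lceil64(b+2l)/x_l^2\rceil,\qquad\tau=H(n_l).$$

The total failure probability is at most $K^{-1}\sum_le^{-n_l}\le1/K$. By (14), $|g_i-f_i|\ge x_l/4$ has probability at most $4e^{-b-2l}\le1/2$. Since $e^\phi-1\le2\phi$, we get

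$$\#\{i\in O:|f_i|>x_l\}\le4\rho\,\#\{i:|f_i|>x_l/2\}+16me^{-b-2l}+4H(n_l). \tag{16}$$

For $0\le x\le1$,

$$(x-L)_+\le\sum_lx_l\mathbf 1\{x>x_l\},\qquad\sum_lx_l\mathbf 1\{x>x_l/2\}\le4x.$$

Moreover, $x_l^{-2}\le n_l\le65b(1+l)x_l^{-2}$, so that

$$x_lH(n_l)\le\frac{65b}L\,2^{-l}(1+l)(1+2l)\ln(e+erKL^2).$$

Multiplying (16) by $x_l$ and summing over $l$ gives

$$\sum_{i\in O}(|f_i|-L)_+\le16\rho\|f\|_1+CmLe^{-b}+\frac{Cb}L\ln(e+erKL^2). \tag{17}$$

To obtain (6), take $r=4$, $b=3$ and $L^2=m^{-1}\ln(e+K/m)$. The logarithm in (17) is then at most $4\ln(e+K/m)$. The remaining part of $\|f_O\|_1$ is at most $|O|L$, and $|O|\le2m$ except with probability $e^{-m/3}$. This proves (6).

*3) Small entries.* Assume (7), fix $r\ge9$, and set

$$L:=r\sqrt{\Lambda/m},\qquad n:=\Big\lceil\frac{vr^2m}{2\Lambda}\Big\rceil,\qquad\kappa:=r\sqrt n,\qquad c_r:=\frac{vr^2}2+\ln r+7.$$

The estimates below hold for fixed $r$ and $\alpha$ as $N\to\infty$, uniformly in $z$. Notice that $n$ is of order $N/\Lambda^2$, which tends to infinity, and that $\kappa L=O(1)$.

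We first bound $M_i:=E_g\,e^{\kappa|g_i-f_i|}$. Let $Z$ denote one of the $n'$ draws, and put $\psi_i:=(n'/n)E_g\{Z_i^2\}$, with $\psi=0$ if $n'=0$. The identity $(\operatorname{Re}\bar\zeta Z_i)^2=(1+\operatorname{Re}\bar\zeta^2Z_i^2)/2$ shows that $\sqrt n\operatorname{Re}(\bar\zeta g_i)$ has variance at most $(1+|\psi_i|)/2$. Also, $|x|\le\gamma\max_\zeta\operatorname{Re}(\bar\zeta x)$ for every complex $x$. Summing over $\zeta$ and applying (11) to each draw, we find that for large $N$,

$$M_i\le r\,e^{r^2\gamma^2(1+|\psi_i|)/4+o(1)}\le r\,e^{6+r^2(1+|\psi_i|)/4}. \tag{18}$$

Here we used $|\psi_i|\le1$ and $r^2\gamma^2=r^2+r^2\tan^2(\pi/r)\le r^2+11$. In particular $M_i=O(1)$.

We claim that, for large $N$,

$$\frac1N\sum_iM_i\le e^{c_r}. \tag{19}$$

For $v=1$ this is immediate from (18). For circular dictionaries, write $\psi_i=\sum_kd_kA_{ik}^2$, where

$$d_k:=\frac1n\sum_\zeta\big(n\pi_{k\zeta}-\lfloor n\pi_{k\zeta}\rfloor\big)\zeta^2.$$

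These coefficients satisfy $\sum_k|d_k|\le1$ and $|d_k|\le r/n$. By (8), $\|\psi\|_2^2/N\le\eta+Dr/n$ for every $\eta>0$ and large $N$, so $\|\psi\|_1/N\to0$. By (18) and convexity, $M_i\le e^{c_r-1}(1+e^{r^2/4}|\psi_i|)$ when $v=1/2$. This gives (19).

Now use (15) with $\tau=n$ and

$$\phi(x):=\kappa\min(x,L)-c_r.$$

This function is $\kappa$-Lipschitz. Hence (14) and the definition of $M_i$ give

$$E_g\,\phi(|g_i|)\ge\kappa\min(|f_i|,L)-c_r-r,$$

$$E_g\,e^{\phi(|g_i|)}\le e^{-c_r}M_i\,e^{\kappa\min(|f_i|,L)}\le e^{-c_r}M_i\big(1+\kappa e^{\kappa L}|f_i|\big).$$

By (19), the first term on the right of (15) is therefore at most $O(\rho\kappa)\|f\|_1$. Dividing by $\kappa$, we obtain w.h.p.

$$\sum_{i\in O}\min(|f_i|,L)\le O(\rho)\|f\|_1+\frac{|O|(c_r+r)+H(n)+n}\kappa. \tag{20}$$

*4) Combining the bounds.* We have $|O|=(1+o(1))m$ w.h.p. Since $K/n$ is of order $e^\Lambda\Lambda^2$,

$$H(n)+n=(1+o(1))\frac{vr^2m}2,\qquad\kappa=(1+o(1))\,r^2\sqrt{\frac{vm}{2\Lambda}}.$$

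Recalling that $m\Lambda=\alpha N$, we see that the last term in (20) equals

$$\Big(1+\frac{r+\ln r+7}{vr^2}+o(1)\Big)\sqrt{2v\alpha N}.$$

Next, apply (17) with the same $L$ and with $b=\sqrt r$. Since $\ln(e+erKL^2)=(1+o(1))\Lambda$, its last two terms total at most $C(re^{-\sqrt r}+r^{-1/2})\sqrt{\alpha N}$ for large $N$. Adding (17) and (20) and multiplying by $\gamma$, we get, w.h.p. and for all $z$ with $\|z\|_1=1$,

$$\|(Az)_O\|_1\le O(\rho)\|Az\|_1+\big(\sqrt{2v\alpha}+\eta_r+o(1)\big)\sqrt N,$$

where $\eta_r\to0$ as $r\to\infty$. Given $\delta>0$, choose $r$ with $\eta_r<\delta/2$. Because $\rho\to0$, the term $O(\rho)\|(Az)_O\|_1$ can be moved to the left side, and (9) follows for large $N$. ∎

## References

[1] P. Stoica, P. Babu and J. Li, "New method of sparse parameter estimation in separable models and its use for spectral analysis of irregularly sampled data," *IEEE Trans. Signal Process.*, vol. 59, 2011.

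[2] C. R. Rojas, D. Katselis and H. Hjalmarsson, "A note on the SPICE method," arXiv:1209.4887, 2012.

[3] P. Stoica, D. Zachariah and J. Li, "Weighted SPICE: A unifying approach for hyperparameter-free sparse estimation," arXiv:1406.7698, 2014.

[4] E. J. Candès and J. Romberg, "Quantitative robust uncertainty principles and optimally sparse decompositions," *Found. Comput. Math.*, vol. 6, 2006.

[5] C. Fernandez-Granda, G. Tang, X. Wang and L. Zheng, "Demixing sines and spikes: Robust spectral super-resolution in the presence of outliers," arXiv:1609.02247, 2016.

[6] J. N. Laska, M. A. Davenport and R. G. Baraniuk, "Exact signal recovery from sparsely corrupted measurements through the pursuit of justice," in *Proc. Asilomar Conf.*, 2009.

[7] N. H. Nguyen and T. D. Tran, "Exact recoverability from dense corrupted observations via $\ell_1$-minimization," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

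[8] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," *Constr. Approx.*, vol. 37, 2013.

[9] Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557, 2026.

[10] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.

[11] X. He, J. Jurečková, R. Koenker and S. Portnoy, "Tail behavior of regression estimators and their breakdown points," *Econometrica*, vol. 58, 1990.

[12] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998, Section 2.3.

[13] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.

[14] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

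[16] P. C. Bellec, "Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation," arXiv:1705.10696, 2017.

[17] J. S. Liu and R. Chen, "Sequential Monte Carlo methods for dynamic systems," *J. Amer. Statist. Assoc.*, vol. 93, 1998.

[18] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. ACM-SIAM SODA*, 2016.
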